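\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{xspace}
\usepackage{parskip}
\usepackage[square,semicolon]{natbib}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mmsT}{\textsc{mms}\xspace}
\newcommand{\gmms}{\textsc{gmms}\xspace}
\newcommand{\efo}{\textsc{ef1}\xspace}
\newcommand{\efx}{\textsc{efx}\xspace}
\newcommand{\pool}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Golden Ratio Guarantee for\\
Groupwise Maximin Share Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{groupwise maximin share fairness} (\gmms) for indivisible goods
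and agents with additive valuations. Amanatidis, Korfiati, Markakis and
Santorinaios proved that their Match-Draft-and-Eliminate algorithm finds, in
polynomial time, an allocation that is at once $(\phi-1)$-\gmms, \efo and
$(\phi-1)$-\efx, where $\phi$ is the golden ratio. We give a short,
self-contained proof of this theorem. We view the parts of a maximin partition as
vertices, and the valuable bundles, which have at most two goods each, as edges.
The \gmms bound then follows from two facts: a graph with $e$ more vertices than
edges has at least $e$ tree components, and a tree with an edge has two leaves.
The argument needs no instance reductions and no reweighting of the goods. It also
recovers their sharper bound for each fixed number of agents.
\end{abstract}

\section{Introduction}

Fair division, as a mathematical subject, goes back to \citet{Steinhaus49}. It
asks how resources should be shared among agents who value them differently. When
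the resources are indivisible goods, the classical requirements of envy-freeness
and proportionality may be impossible to meet. Their usual substitutes are
\emph{envy-freeness up to one good} (\efo) \citep{LMMS04,Budish11},
\emph{envy-freeness up to any good} (\efx) \citep{CKMPSW19}, and \emph{maximin
share fairness} (\mmsT) \citep{Budish11}. The last of these compares an agent's
bundle with what she could secure by cutting the goods into one part per agent and
choosing last.

\emph{Groupwise maximin share fairness} (\gmms), due to \citet{BBKN18}, makes this
comparison inside every group of agents, using the goods that the group received.
An agent thus has exponentially many benchmarks, and they depend on the allocation
itself. Nevertheless, \citet{AKMS26} showed that, for additive valuations, a simple
algorithm meets all of them within a factor of $\phi-1\approx 0.618$, where
$\phi=(1+\sqrt5)/2$, while also being \efo and $(\phi-1)$-\efx. Their analysis is
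considerably more involved than their algorithm. Our aim is to close this gap.
\smallskip

\noindent\textbf{Our Contributions.}
We give a simpler analysis of the same algorithm, Match-Draft-and-Eliminate. The
approximation factors are those of \citet{AKMS26}, and we do not improve them. For
nonnegative additive valuations, we prove the following.
\begin{itemize}[leftmargin=20pt,itemsep=4pt]
\item With parameter $\phi$, the algorithm runs in polynomial time and its output
is $(\phi-1)$-\gmms, \efo and $(\phi-1)$-\efx (Theorem~\ref{thm:main}). The \gmms
guarantee of every agent comes from one counting argument (Lemma~\ref{lem:trees}).
\item For $n\ge2$ agents and a parameter tuned to $n$, the output is
$\min\big\{\frac23,\frac{\sqrt{5n^2-4n}-n}{2n-2}\big\}$-\gmms
(Theorem~\ref{thm:fixed}).
\end{itemize}
\smallskip

\noindent\textbf{Technical Considerations.}
Suppose that an agent values her own bundle at $a$. Some bundles of two goods may
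be worth as much as $2a$ to her, so averaging does not bound her share by $\phi a$.
To get around this, \citet{AKMS26} sort the other agents into three classes and
repeatedly delete an agent together with two ``problematic'' goods. They then
reassemble the remaining goods into a virtual allocation, and bound its value in
three cases, according to the signs of the coefficients of the class sizes. Agents
who do not draft a second good are handled by a separate lemma.

We replace all of these steps by a single count. Suppose that the goods of a group
can be cut into one part per member, each worth more than $\phi a$. Call a bundle
\emph{plain} if its value is below a suitable threshold. Every other bundle has one
or two goods, so it can be drawn as an edge between the parts that contain them.
This graph has at least as many tree components as there are plain bundles. But a
look at its leaves shows that each tree needs more value from the plain bundles
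than any one of them has. This is a contradiction.

The counting lemma is the new step. The properties of the initial matching and the
bounds on individual bundles (Lemmas~\ref{lem:matching} and~\ref{lem:types}) are in
substance those of \citet[Section~3]{AKMS26}, and we prove them again in full.
\smallskip

\noindent\textbf{Related Work.}
For additive valuations, the first \gmms guarantee was $1/2$ \citep{BBKN18}. It was
raised to $4/7$ by \citet{AMN20} and \citet{CKMS21}, using a technique of
\citet{ABM18} for deleting pairs of goods, which \citet{AKMS26} later refined.
Match-Draft-and-Eliminate combines the $(\phi-1)$-\efx algorithms of \citet{AMN20}
and \citet{FHLSY21}. Our verification of \efo and \efx is the standard one from
these works; see also \citet{MS23}.

Better factors are now known through other algorithms. \citet{AAAHST26} obtain
$1/\sqrt2$-\efx. Closer to our subject, \citet{AKS26} obtain $2/3$-\gmms together
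with \efo. They face the same obstacle of bundles worth up to $2a$, and they
overcome it by assigning weights to the goods, so that no bundle outweighs a part
of a violating partition. Their proof also relies on a more elaborate first phase,
with prices, auxiliary goods and repeatedly recomputed matchings. The proof below
uses one matching, and neither prices nor weights.

Two familiar facts about maximin shares are implicit in our count. A single good
spoils at most one part of a partition \citep{BL16}, and so does a pair of goods
worth no more than a part, since the two parts it meets can be merged (see, e.g.,
\citealp{GHSSY18}). Comparing the numbers of vertices and edges in each component
of a graph is also a classical device, used for instance in the rounding of
\citet{LST90}.

\section{Preliminaries}

Let $N$ be a set of $n$ agents and $M$ a finite set of goods. Agent $i$ has a value
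$v_i(g)\ge0$ for each good $g$, and $v_i(B)=\sum_{g\in B}v_i(g)$ for
$B\subseteq M$. In statements about running time, values are rationals given in
binary. A \emph{partial allocation} $\cA=(A_1,\dots,A_n)$ gives disjoint bundles to
the agents. Its \emph{pool} $\pool(\cA)$ is the set of goods in no bundle, and
$\cA$ is an \emph{allocation} if the pool is empty.

A \emph{matching} $\cF=(\{f_1\},\dots,\{f_n\})$ gives one good to each agent. It is
\emph{NSW-maximizing} (for Nash social welfare) if it maximizes the number of
agents with $v_i(f_i)>0$ and, subject to this, the product of their values. Finding
one is a maximum-weight bipartite matching problem with logarithmic weights, and
takes polynomial time \citep{FHLSY21}.\footnote{To handle zeros, scale the values
to integers bounded by some $V\ge1$, replace each $0$ by $1/(2V^n)$, and maximize
the product. \citet{AKMS26} set aside the agents who get no value from the
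matching, if there are any. We keep them in the algorithm, so that the \efx
guarantee covers them too.}

\subsection{Share-based fairness notions}

\begin{definition}
The \emph{$k$-maximin share} $\mu_i(k,B)$ of agent $i$ for $B\subseteq M$ is the
maximum of $\min_\ell v_i(P_\ell)$ over all partitions $(P_1,\dots,P_k)$ of $B$
into $k$ possibly empty parts. An allocation $\cA$ is \emph{$\alpha$-\gmms} if
\[
v_i(A_i)\ \ge\ \alpha\cdot\mu_i\Big(|N'|,\ \bigcup_{j\in N'}A_j\Big)
\qquad\text{whenever } i\in N'\subseteq N .
\]
\end{definition}

\subsection{Envy-based fairness notions}

\begin{definition}
An allocation $\cA$ is \efo if, for all $i,j$ with $A_j\neq\emptyset$, some
$g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$. It is
\emph{$\alpha$-\efx} if $v_i(A_i)\ge\alpha\cdot v_i(A_j\setminus\{g\})$ for all
$i,j$ and all $g\in A_j$.
\end{definition}

For $\theta\ge1$, agent $i$ \emph{$\theta$-envies} agent $j$ in a partial
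allocation $\cA$ if $v_i(A_j)>\theta\,v_i(A_i)$. She \emph{envies} $j$ if this
holds for $\theta=1$. The \emph{envy graph} $G_\cA$ has an arc $i\to j$ whenever
$i$ envies $j$.

The Envy-Cycle-Elimination procedure of \citet{LMMS04} completes a partial
allocation one good at a time. As long as every agent is envied, it finds a cycle
of the envy graph and gives each agent on it the bundle of her successor. Once some
agent is not envied, that agent receives the next good of the pool.

\begin{lemma}[\citealp{LMMS04}]\label{lem:ece}
Started from a partial allocation $\cS$, Envy-Cycle-Elimination returns in
polynomial time an allocation $\cA$ with $v_i(A_i)\ge v_i(S_i)$ for all $i$. Each
$A_j$ either is a bundle of $\cS$, or contains a good $g\in\pool(\cS)$ such that
$v_i(A_j\setminus\{g\})\le v_i(A_i)$ for all $i$.
\end{lemma}

\begin{proof}
Each rotation along a cycle lowers the number of arcs, and each new good creates
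fewer than $n$ arcs, so the procedure takes polynomial time. No step lowers an
agent's value for her own bundle, and rotations keep bundles intact. If $A_j$ has
grown, let $g$ be the last good added to it. Nobody envied $A_j\setminus\{g\}$ at
that moment, so nobody prefers it to her final bundle.
\end{proof}

\section{The Algorithm and a Short Proof of the $(\phi-1)$-\gmms Guarantee}

Algorithm~\ref{alg:main} is the algorithm of \citet{AKMS26}. It matches each agent
to a good, lets the agents of a set $R$ draft a second good, and finishes with
Envy-Cycle-Elimination. Ties may be broken arbitrarily. If the goods run out before
the last phase, we supply dummy goods that everyone values at $0$. Discarding them
at the end preserves all three fairness guarantees.

\begin{algorithm}[ht]
\DontPrintSemicolon
Compute an NSW-maximizing matching $\cF=(\{f_1\},\dots,\{f_n\})$ and set $\cS=\cF$\;
Let $R$ consist of the agents that no $\theta$-envied agent can reach in $G_\cF$\;
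\For{$i\in R$, in a topological order of the subgraph of $G_\cF$ induced by $R$}{
  Let $s_i$ be a favorite good of $i$ in $\pool(\cS)$ and set $S_i=\{f_i,s_i\}$\;
}
\Return the allocation $\cA$ that Envy-Cycle-Elimination produces from $\cS$\;
\caption{Match-Draft-and-Eliminate$(N,M,\theta)$, for $\theta\ge1$}\label{alg:main}
\end{algorithm}

Every agent counts as reaching herself. Thus, in $\cF$, no agent of $R$ is
$\theta$-envied, and no agent of $R$ is envied from outside $R$. Within $R$, an
agent drafts before everyone she envies. Such an order exists by
Lemma~\ref{lem:matching}(a) below.

\begin{theorem}[{\citealp[Theorem~2]{AKMS26}}]\label{thm:main}
For nonnegative additive valuations, Algorithm~\ref{alg:main} with $\theta=\phi$
runs in polynomial time, and its output is $(\phi-1)$-\gmms, \efo and
$(\phi-1)$-\efx.
\end{theorem}

The proof has three steps. Lemma~\ref{lem:matching} records what the matching
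provides, Lemma~\ref{lem:types} describes the final bundles as one agent sees them,
and Lemma~\ref{lem:trees} turns this description into a bound on her maximin
shares.

\begin{lemma}\label{lem:matching}
The matching $\cF$ has the following properties.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item The graph $G_\cF$ is acyclic.
\item $v_i(g)\le v_i(f_i)$ for all $i\in N$ and $g\in\pool(\cF)$.
\item $v_i(g)\le v_i(f_i)/\theta$ for all $i\notin R$ and $g\in\pool(\cF)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) fails, rotate the goods along a cycle. If (b) fails, replace $f_i$ by $g$.
Either change helps some agent and hurts none, contrary to the choice of $\cF$.

For (c), since $i\notin R$, there is a path $j_0\to j_1\to\dots\to j_r=i$ in which
$j_0$ $\theta$-envies $j_1$. Its agents are distinct by (a). Suppose that
$v_i(g)>v_i(f_i)/\theta$. Give $g$ to $i$, and give every other agent on the path
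the good of her successor. All of these agents now have positive value. If one of
them had value $0$ before, the number of positive values has grown. Otherwise, the
product has been multiplied by more than $\theta\cdot\frac1\theta=1$. Both outcomes
contradict the choice of $\cF$.
\end{proof}

\begin{definition}\label{def:types}
Fix an allocation $\cA$, an agent $i$, and numbers $\theta\ge1$ and $y\ge0$. Write
$a=v_i(A_i)$. A bundle is
\begin{itemize}[leftmargin=20pt,itemsep=2pt]
\item \emph{plain} if $i$ values it at most $a+y$;
\item a \emph{singleton} if it has one good;
\item a \emph{light pair} if it has two goods, which $i$ values at most $\theta a$
in total;
\item a \emph{heavy pair} if it has two goods, which $i$ values at most $a-y$ each.
\end{itemize}
If several descriptions apply, the \emph{type} of the bundle is the first of them.
\end{definition}

\begin{lemma}[Types of bundles]\label{lem:types}
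For every $\theta\ge1$, the output $\cA$ of Algorithm~\ref{alg:main} is \efo.
Moreover, let $i$ be an agent and $a=v_i(A_i)$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item If $i\notin R$, set $y=a/\theta$. Then every bundle of $\cA$ is plain or a
singleton.
\item If $i\in R$, set $y=v_i(s_i)$. Then $y\le a/2$, and every bundle of $\cA$ has
one of the four types.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=v_i(f_i)$. Lemma~\ref{lem:ece} gives $x\le a$, and even $x+y\le a$ if
$i\in R$. In the latter case $y\le x$ by Lemma~\ref{lem:matching}(b), so
$y\le a/2$.

Agent $i$ values every good of $\pool(\cS)$ at most $y$. This holds by the choice
of $s_i$ if $i\in R$, and by Lemma~\ref{lem:matching}(c) otherwise. So, by
Lemma~\ref{lem:ece}, a bundle that grew in the last phase is plain and meets the
\efo condition of $i$. Bundles with one good need no argument.

It remains to consider a bundle $\{f_k,s_k\}$ with $k\in R$. By
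Lemma~\ref{lem:matching}(b) we have $v_i(s_k)\le x\le a$, which gives the \efo
condition. We now find its type.
\begin{itemize}[leftmargin=20pt,itemsep=2pt]
\item If $i\notin R$, then $i$ does not envy $k$ in $\cF$, and $v_i(s_k)\le y$ by
Lemma~\ref{lem:matching}(c). The bundle is worth at most $x+y\le a+y$.
\item If $i\in R$ and $v_i(f_k)>x$, then $i$ drafted before $k$, so
$v_i(s_k)\le y$. Since $k$ is not $\theta$-envied in $\cF$, the bundle is worth at
most $\theta x+y\le\theta a$.
\item If $i\in R$ and $v_i(f_k)\le x$, then each of the two goods is worth at most
$x\le a-y$.\qedhere
\end{itemize}
\end{proof}

The next lemma is the core of the proof. It does not refer to the algorithm.

\begin{lemma}[Counting trees]\label{lem:trees}
Let $\cA$ be an allocation, $i$ an agent and $a=v_i(A_i)$. Let $\theta\ge3/2$ and
$0\le y\le(\theta-1)a$. If every bundle of $\cA$ has one of the four types, then
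\[
\mu_i\Big(|N'|,\ \bigcup_{j\in N'}A_j\Big)\le\theta a
\qquad\text{whenever } i\in N'\subseteq N .
\]
\end{lemma}

\begin{proof}
We consider only the bundles of $N'$, and all values are those of agent $i$.
Suppose that the goods of these bundles can be partitioned into $|N'|$ parts, each
worth more than $\theta a$. Let $e$ be the number of plain bundles. Then $e\ge1$,
as $A_i$ is plain. Call the goods of the plain bundles \emph{plain} as well. Their
total value is at most $e(a+y)$.

Form a multigraph whose vertices are the parts. Each bundle that is not plain is an
edge, joining the parts that contain its goods. A singleton, or a pair inside one
part, is a loop. There are $e$ more vertices than edges. A component with $t$
vertices has at least $t-1$ edges, with equality only if it is a tree. Hence at
least $e$ components are trees. We reach a contradiction by showing that
\emph{each tree component contains plain goods worth more than $a+y$.}

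Fix such a tree. It has no loops, so its edges are light or heavy pairs. Cutting
the heavy edges splits it into subtrees, which we call \emph{pieces} (see
Figure~\ref{fig:tree}). A piece with $t$ vertices contains goods worth more than
$t\theta a$, and its $t-1$ light edges account for at most $(t-1)\theta a$. So its
other goods, which are plain or belong to heavy pairs, are worth more than
$\theta a$.

If the tree has no heavy edge, it is a single piece, and its plain goods are worth
more than $\theta a\ge a+y$. Otherwise, the pieces and the heavy edges form a tree
with at least two leaves. A leaf piece contains exactly one good from a heavy pair,
so its plain goods are worth more than $\theta a-(a-y)\ge a/2+y$. Two leaves
together give more than $a+y$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[vtx/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[vtx] (p1) at (0,0) {$P_1$};
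\node[vtx] (p2) at (2,0) {$P_2$};
\node[vtx] (p3) at (4.8,0) {$P_3$};
\node[vtx] (p4) at (6.8,0) {$P_4$};
\node[vtx] (p5) at (9.6,0) {$P_5$};
\draw (p1) -- node[above] {\small light} (p2);
\draw (p3) -- node[above] {\small light} (p4);
\draw[line width=2pt] (p2) -- node[above] {\small heavy} (p3);
\draw[line width=2pt] (p4) -- node[above] {\small heavy} (p5);
\draw[dashed,rounded corners] (-0.65,-0.7) rectangle (2.65,0.7);
\draw[dashed,rounded corners] (4.15,-0.7) rectangle (7.45,0.7);
\draw[dashed,rounded corners] (8.95,-0.7) rectangle (10.25,0.7);
\node at (1,-1.1) {\small $>a/2+y$};
\node at (9.6,-1.1) {\small $>a/2+y$};
\end{tikzpicture}
\caption{A tree component with three pieces (dashed). Below each leaf piece is the
bound on the value of its plain goods.}
\label{fig:tree}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm consists of a matching computation, a graph search, a topological
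sort, at most $n$ picks, and Envy-Cycle-Elimination, so it runs in polynomial time.
Its output is \efo by Lemma~\ref{lem:types}.

Fix an agent $i$, and take $a$ and $y$ from Lemma~\ref{lem:types}. Since
$1/2<1/\phi=\phi-1$, we have $y\le(\phi-1)a$, whether or not $i\in R$. As
$\phi\ge3/2$, Lemma~\ref{lem:trees} bounds her maximin share in every group by
$\phi a$. This is the $(\phi-1)$-\gmms guarantee.

Finally, she values plain bundles and light pairs at most $\phi a$. Removing any
good from a singleton or a heavy pair leaves value at most $a$. Hence the output is
$(\phi-1)$-\efx.
\end{proof}

The same lemmas give the sharper \gmms factor for a given number of agents.

\begin{theorem}[{\citealp[Theorem~3]{AKMS26}}]\label{thm:fixed}
Consider $n\ge2$ agents with nonnegative additive valuations, and let
$\theta=\max\big\{\frac32,\frac{1+\sqrt{5-4/n}}{2}\big\}$. Then the output of
Algorithm~\ref{alg:main} is $\frac1\theta$-\gmms, where
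$\frac1\theta=\min\big\{\frac23,\frac{\sqrt{5n^2-4n}-n}{2n-2}\big\}$.
\end{theorem}

\begin{proof}
Let $i\in N'\subseteq N$, let $\mu$ be the maximin share of $i$ in this group, and
take $a$ and $y$ from Lemma~\ref{lem:types}. If $i\in R$, then
$y\le a/2\le(\theta-1)a$, and Lemma~\ref{lem:trees} gives $\mu\le\theta a$.

If $i\notin R$, the group holds $e\le n$ plain bundles, including $A_i$, and
$|N'|-e$ singletons. In any partition of its goods into $|N'|$ parts, at least $e$
parts avoid the singletons. Hence $e\mu\le a+(e-1)(a+a/\theta)$, and so
\[
\mu\le\Big(1+\frac{1-1/n}{\theta}\Big)a\le\theta a ,
\]
because our choice of $\theta$ satisfies $\theta^2-\theta\ge1-1/n$.
\end{proof}

\section{Discussion}

We have derived the \gmms guarantee of Match-Draft-and-Eliminate for additive
valuations by counting the tree components of one graph. The proof shows where the
constants come from. The golden ratio is forced by the agents outside $R$, for whom
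we need $1/\theta\le\theta-1$. The heavy pairs only require $\theta\ge3/2$, so that
two leaves outweigh a plain bundle. This threshold in Lemma~\ref{lem:trees} cannot
be lowered. Indeed, take $a=1$ and $y=0$, let agent $i$ hold two goods of value
$1/2$, and let another agent hold two goods that $i$ values at $1$ each. Then the
maximin share of $i$ in this group is $3/2$.

We have not revisited the tightness construction of \citet{AKMS26}, or their
algorithms for top-$n$ instances and for three agents. Since Lemma~\ref{lem:trees}
depends only on the types of the final bundles, it may be useful for other
algorithms that hand out at most two goods per agent before Envy-Cycle-Elimination.
With three goods per agent the graph becomes a hypergraph, and it would be
interesting to know whether a similar count can then lead beyond $2/3$.

\end{document}
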